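# Common Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose finitely many agents receive private signals about a parameter that takes finitely many values. Given the parameter, the signal profiles are i.i.d. over time and arbitrarily correlated across agents. Cripps, Ely, Mailath, and Samuelson showed that if the signal sets are finite and each agent's own signals identify the parameter, then its value becomes approximate common knowledge. This note gives a short proof that uses no contraction mapping and places no restriction on the support of the signals. The key is to bound the frequency of every set of signal profiles by one strictly concave function of its probability.

*Keywords:* Common learning, common belief, evident events, concavity.

*JEL Classification Numbers:* D82, D83.

## 1 Introduction

Suppose each member of a group collects enough private data to learn an unknown parameter. Will each also become confident that the others have learned it, that they are confident of this in turn, and so on? Cripps, Ely, Mailath, and Samuelson (2006, 2008; henceforth CEMS) proved that the answer is yes when the sets of parameters and signals are finite and the signals are i.i.d. over time. This note proves their theorem, for any finite number of agents, from two short lemmas.

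The theorem matters because coordinating on a risky action requires common belief, and common belief rests on an *evident* event: one that everybody considers likely whenever it occurs (Monderer and Samet, 1989). The natural candidate is the event that all agents' signal frequencies are close to their expected values. The difficulty lies at the edge of this event. An agent whose own frequencies barely qualify must still be nearly sure that everyone else's do.

Earlier proofs meet this difficulty with a contraction. CEMS construct a Markov chain on each agent's signals and decompose it into recurrence classes. They then take a power of the chain that contracts on each class, and control the intermediate powers with a sequence of shrinking neighborhoods. Frick, Iijima, and Ishii (2023) measure distance by relative entropy, which contracts strictly when the joint signal distribution has full support, and obtain the exact exponential speed of common learning. Cripps (2024) gives a simplified argument using variation distance and Dobrushin's coefficient. He allows for parameters that some agents cannot identify, but assumes that every pair of agents' signals has full support. Without a support condition, a ball in either distance need not be evident (Section 4).

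The proof below uses a different event. Let $\pi$ be the true distribution of the signal profile and $\hat\pi_t$ its empirical distribution. For a small $\delta>0$, require that

$$\hat\pi_t(A)\le \pi(A)+\delta\,\pi(A)\bigl(1-\pi(A)\bigr)\qquad\text{for every set }A\text{ of signal profiles.}$$

If an agent's signal reveals whether the profile lies in $A$, he can check this inequality himself. If it does not, strict concavity of the right side puts his forecast of $\hat\pi_t(A)$ below the bound by a fixed margin, and Chebyshev's inequality does the rest. The argument is the same for every support and every number of agents. It needs no Markov chain, norm, or large deviation bound.

## 2 The Multi-Agent Model

### 2.1 Individual Beliefs

The model and notation follow CEMS. A parameter $\theta$ is drawn from a finite set $\Theta$ according to a prior $p$ with $p(\theta)>0$ for all $\theta$. There are $n$ agents, and agent $\ell$ has signal set $Z_\ell$. Given $\theta$, the profiles

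$$z_t=(z_{1t},\dots,z_{nt})\in Z\equiv Z_1\times\dots\times Z_n,\qquad t=0,1,\dots,$$

are independent draws from a distribution $\pi^\theta$, whose marginal on $Z_\ell$ is $\phi^\theta_\ell$. Write $P$ for the resulting measure on $\Omega\equiv\Theta\times Z^\infty$ and $P^\theta$ for its conditional given $\theta$. The event that the parameter equals $\theta$ is written $\{\theta\}$, or simply $\theta$.

At date $t$, agent $\ell$ has seen the history $h_{\ell t}=(z_{\ell 0},\dots,z_{\ell,t-1})$. He *$q$-believes* an event $F$ on the set

$$B^q_{\ell t}(F)\equiv\{\omega: P(F\mid h_{\ell t}(\omega))\ge q\}.$$

Beliefs after histories of probability zero may be fixed arbitrarily and play no role. Agent $\ell$ *learns* $\theta$ if $P^\theta(B^q_{\ell t}(\theta))\to1$ for every $q\in(0,1)$.

### 2.2 Common Learning

Let $B^q_t(F)\equiv\bigcap_\ell B^q_{\ell t}(F)$. The event $F$ is *common $q$-belief* at date $t$ on the set

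$$C^q_t(F)\equiv\bigcap_{k\ge1}[B^q_t]^k(F).$$

**Definition 1 (Common Learning)** *The agents* commonly learn $\Theta$ *if*

$$\lim_{t\to\infty}P^\theta\bigl(C^q_t(\theta)\bigr)=1\qquad\text{for all }\theta\in\Theta\text{ and }q\in(0,1).$$

Call $F$ *$q$-evident* at date $t$ if $F\subset B^q_t(F)$. Only the easy half of Monderer and Samet's (1989) characterization of common belief is needed.

**Lemma 1 (Monderer and Samet)** *If $F\subset\{\theta\}$ is $q$-evident at date $t$, then $F\subset C^q_t(\theta)$.*

**Proof.** If $F\subset G$, then $F\subset B^q_t(F)\subset B^q_t(G)$. Start from $G=\{\theta\}$ and iterate. ■

## 3 Common Learning with Finite Signal Sets

### 3.1 The Result

**Assumption 1 (Finite Signal Sets)** *Each $Z_\ell$ is finite.*

**Assumption 2 (Identification)** *$\phi^\theta_\ell\ne\phi^{\theta'}_\ell$ for every agent $\ell$ and all $\theta\ne\theta'$.*

**Proposition 1 (Cripps, Ely, Mailath, and Samuelson)** *If Assumptions 1 and 2 hold, then the $n$ agents commonly learn $\Theta$.*

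For $n=2$ this is Proposition 3 of CEMS (2006). Their Remark 4 states the result for more agents and sketches the argument for three agents with strictly positive transition matrices. Here the distributions $\pi^\theta$ may have any supports, and the supports may vary with $\theta$.

### 3.2 Outline of the Proof

Fix $\theta$ and write $\pi\equiv\pi^\theta$. Let $m$ be the smallest positive probability that $\pi$ gives to a profile, and let

$$\rho\equiv\max_{\ell,\ \theta'\ne\theta}\ \sum_{i\in Z_\ell}\sqrt{\phi^\theta_\ell(i)\,\phi^{\theta'}_\ell(i)},$$

with $\rho=0$ if $\Theta$ is a singleton. Assumption 2 and the Cauchy–Schwarz inequality give $\rho<1$. Choose $\delta>0$ so that $\lambda\equiv(1+\delta)\rho<1$, and set

$$g(x)\equiv x+\delta x(1-x).$$

For $t\ge1$ and $A\subset Z$, let $\hat\pi_t(A)$ be the fraction of the periods $s<t$ in which $z_s\in A$. Define

$$F_t\equiv\{\theta\}\cap\bigl\{\hat\pi_t(A)\le g(\pi(A))\ \text{ for all }A\subset Z\bigr\}.\tag{1}$$

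The plan is that of CEMS, applied to this event. On $F_t$, each agent is confident of $F_t$ conditional on $\theta$ (Lemma 2), and is confident of $\theta$ (Lemma 3). Hence $F_t$ is evident. It is also likely, by the law of large numbers.

Both lemmas concern an agent $\ell$ and a history $h=(i_0,\dots,i_{t-1})$ that he observes at some state in $F_t$. Write $\phi\equiv\phi^\theta_\ell$, let $I$ be its support, and let $\hat\phi$ be the empirical distribution of $h$. For $S\subset Z_\ell$, let $[S]$ be the set of profiles whose $\ell$th coordinate lies in $S$, and abbreviate $[\{i\}]$ to $[i]$. Taking $A=[S]$ in (1) gives

$$\hat\phi(S)\le g(\phi(S))\qquad\text{for all }S\subset Z_\ell.\tag{2}$$

In particular, $\hat\phi(i)\le(1+\delta)\phi(i)$ for every signal $i$. Thus $h$ contains only signals in $I$, and $P^\theta(h)>0$.

### 3.3 Preliminary Results: Beliefs about Frequencies

The first lemma replaces the contraction argument.¹

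**Lemma 2** *If agent $\ell$ observes $h$ at some state in $F_t$, then*

$$P^\theta(F_t\mid h)\ge1-\frac{2^{|Z|}}{4\delta^2m^4\,t}.$$

**Proof.** Fix $A\subset Z$, and let $a_i\equiv\pi(A\cap[i])/\phi(i)$ for $i\in I$. Given $\theta$ and $h$, the profiles $z_0,\dots,z_{t-1}$ are independent, and $z_s\in A$ with probability $a_{i_s}$. So $\hat\pi_t(A)$ has conditional mean

$$\mu\equiv\sum_{i\in I}\hat\phi(i)\,a_i$$

and conditional variance at most $1/(4t)$.

To bound $\mu$, form an auxiliary random set $S\subset I$ by including each signal $i$ independently with probability $a_i$. Then

$$E[\hat\phi(S)]=\mu,\qquad E[\phi(S)]=\pi(A),\qquad v\equiv\operatorname{Var}[\phi(S)]=\sum_{i\in I}\phi(i)^2a_i(1-a_i).$$

Take expectations over $S$ in (2). Since $g$ is quadratic with leading coefficient $-\delta$,

$$\mu\le E[g(\phi(S))]=g(\pi(A))-\delta v.\tag{3}$$

If every $a_i$ is $0$ or $1$, then $\hat\pi_t(A)=\mu\le g(\pi(A))$ with conditional probability one.

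Otherwise $0<a_i<1$ for some $i$. The numbers $\phi(i)a_i=\pi([i]\cap A)$ and $\phi(i)(1-a_i)=\pi([i]\setminus A)$ are then positive, so each is at least $m$. Hence $v\ge m^2$. By (3) and Chebyshev's inequality,

$$P^\theta\bigl(\hat\pi_t(A)>g(\pi(A))\mid h\bigr)\le P^\theta\bigl(\hat\pi_t(A)-\mu>\delta m^2\mid h\bigr)\le\frac1{4\delta^2m^4\,t}.$$

Summing over the $2^{|Z|}$ sets $A$ completes the proof. ■

> ¹ Bounding the mass of every set by a concave function of its reference probability is the device of Lovász and Simonovits (1990, 1993), who used it to study the mixing of random walks. Applying concavity to the measure of a random set is also the basis of the evolving sets of Morris and Peres (2005). In a network model of common learning, Rospuskova, Tamuz, and Zhang (2026) build self-sustaining events from a family of tests, and likewise separate the tests an agent observes fully from those controlled by concentration. Their tests are indexed by regions of the network and have affine thresholds.

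### 3.4 Preliminary Results: Beliefs about the Parameter

The second lemma is a standard kind of likelihood ratio estimate, here in terms of the Hellinger affinity $\rho$.

**Lemma 3** *If agent $\ell$ observes $h$ at some state in $F_t$, then*

$$P(\theta\mid h)\ge1-\frac{\lambda^{2t}}{p(\theta)}.$$

**Proof.** Let $\theta'\ne\theta$ and write $\phi'\equiv\phi^{\theta'}_\ell$. A geometric mean is at most the arithmetic mean, and $\hat\phi\le(1+\delta)\phi$, so

$$\left(\frac{P^{\theta'}(h)}{P^\theta(h)}\right)^{1/(2t)}=\left(\prod_{s<t}\sqrt{\frac{\phi'(i_s)}{\phi(i_s)}}\right)^{1/t}\le\sum_{i\in I}\hat\phi(i)\sqrt{\frac{\phi'(i)}{\phi(i)}}\le(1+\delta)\rho=\lambda.$$

Bayes' rule then gives $P(\theta'\mid h)\le\lambda^{2t}\,p(\theta')/p(\theta)$. Sum over $\theta'\ne\theta$. ■

### 3.5 Proof of Proposition 1

Fix $q\in(0,1)$.

**$F_t$ is $q$-evident.** At every state in $F_t$, each agent's history $h$ satisfies

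$$P(F_t\mid h)=P(\theta\mid h)\,P^\theta(F_t\mid h)\ \ge\ 1-\frac{\lambda^{2t}}{p(\theta)}-\frac{2^{|Z|}}{4\delta^2m^4\,t},\tag{4}$$

by Lemmas 2 and 3. The right side depends on neither the agent nor the history, and it tends to one. So for all large $t$, the event $F_t$ is $q$-evident, and $F_t\subset C^q_t(\theta)$ by Lemma 1.

**$F_t$ is likely under $\theta$.** If $\pi(A)$ is $0$ or $1$, then $\hat\pi_t(A)=\pi(A)=g(\pi(A))$ with $P^\theta$-probability one. For any other $A$ we have $g(\pi(A))>\pi(A)$, so by the weak law of large numbers the inequality in (1) holds with $P^\theta$-probability tending to one. There are finitely many sets $A$, and therefore $P^\theta(F_t)\to1$.

It follows that $P^\theta(C^q_t(\theta))\to1$. ■

**Remark 1 (Different priors)** CEMS (2006, Remark 3) observe that the prior need be neither common nor commonly known, and the proof above covers this extension. Let each agent have a type that specifies his initial beliefs about the parameter and the other agents' types. Suppose all types agree that, given $\theta$ and the types, the profiles are i.i.d. with distribution $\pi^\theta$. Suppose also that every type gives each parameter probability at least $\underline p>0$. Neither (1) nor Lemma 2 involves the prior, so (4) holds for every type with $\underline p$ in place of $p(\theta)$, and the conclusion follows as before. ♦

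## 4 An Example in Which Balls Are Not Evident

This section is not needed for the proof. It shows why the simple events that work under full support do not suffice in general, and how (1) avoids the problem.

Two agents each have signals $1,2,3,4$. Figure 1 gives their joint distribution under $\theta$. Both marginals are uniform.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | 1/4 | 0 | 0 | 0 |
| **2** | 0 | 1/4 | 0 | 0 |
| **3** | 0 | 0 | 1/8 | 1/8 |
| **4** | 0 | 0 | 1/8 | 1/8 |

Figure 1: The distribution $\pi$. Agent 1 observes the row and agent 2 the column.

Fix a rational $\varepsilon\in(0,\frac14)$, and consider the dates $t$ at which agent 1 can observe the frequencies

$$x=\bigl(\tfrac14+\varepsilon,\ \tfrac14-\varepsilon,\ \tfrac14,\ \tfrac14\bigr).$$

Given $\theta$ and such a history, agent 2's frequencies are $(\frac14+\varepsilon,\frac14-\varepsilon,\frac14+u,\frac14-u)$. Here $t(\frac14+u)$ is distributed as the number of heads in $t/2$ tosses of a fair coin, so the probability that $u=0$ tends to zero. Whenever $u\ne0$, her frequencies are strictly farther from uniform than $x$, both in variation distance and in relative entropy.

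Now take, in either distance, the closed ball around the uniform distribution with $x$ on its boundary. Let $G_t$ be the event that the parameter is $\theta$ and both agents' frequencies lie in this ball. The event $G_t$ occurs when the parameter is $\theta$ and both agents observe $x$, yet agent 1 then gives it vanishing probability. So for any $q>0$, it fails to be $q$-evident at arbitrarily large dates.

The event $F_t$ leaves room for this noise. For instance, let $A$ be the set of profiles at which agent 2 sees $1$ or $3$, so that $\pi(A)=\frac12$. At any state in $F_t$, agent 1's forecast of $\hat\pi_t(A)$ given $\theta$ is

$$\tfrac12\hat\phi(\{1\})+\tfrac12\hat\phi(\{1,3,4\})\ \le\ \tfrac12g(\tfrac14)+\tfrac12g(\tfrac34)\ =\ g(\tfrac12)-\tfrac{\delta}{16}.$$

Even if the two constraints that he can check hold with equality, his forecast meets the constraint on $A$ with a margin that does not shrink with $t$.

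**Remark 2 (Infinite signal sets)** The proof relies on Assumption 1 for two facts: $m$ is positive, and there are finitely many sets $A$. Both fail when $\pi$ has countably infinite support. The assumption cannot simply be dropped, since CEMS (2006, Section 4) give an example with countably many signals in which each agent learns the parameter but common learning fails. ♦
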